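# EVALUATION COMPLEXITY OF STRONGLY CONVEX MINIMIZATION UNDER COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set Newton method of Izmailov and Solodov converges quadratically near a solution of a mathematical program with complementarity constraints that satisfies linear independence and second-order sufficiency conditions. We ask what rate any method can guarantee, independently of the dimension, when these conditions hold everywhere with fixed constants. We impose complementarity directly on the variables and take a strongly convex objective with Lipschitzian Hessian and condition number $\kappa$. The starting point lies within an arbitrarily small prescribed distance of all stationary points. Accuracy is measured by the Karush–Kuhn–Tucker residual, weighted by the multiplier of the complementarity constraint. For $\kappa>36$ and small $\varepsilon$, every method, even a randomized one, needs at least $\varepsilon^{-3/2+9/\sqrt\kappa}$ evaluations of the objective and its derivatives in the worst case to reach accuracy $\varepsilon$. The hard problems have $O(\log^3(1/\varepsilon))$ variables, and identifying their active constraints is subject to the same lower bound. Conversely, for every $\kappa$, we give a method that needs $O(\varepsilon^{-3/2+1/(12\sqrt\kappa)})$ evaluations of the gradient and Hessian in any dimension. Thus, for large $\kappa$, the optimal exponent is $3/2-\Theta(\kappa^{-1/2})$.

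**Key words.** complementarity constraints, Newton method, active-set identification, evaluation complexity, lower bound, condition number

**AMS subject classifications.** 90C30, 90C33, 90C60, 65K05

## 1. Introduction.

Our subject is the *mathematical program with complementarity constraints* (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle\le0, \tag{1.1}$$

with constraints of the simplest kind:

$$x=(v,y,z)\in\mathbf R^{n-2m}\times\mathbf R^m\times\mathbf R^m,\qquad G(x)=y,\qquad H(x)=z. \tag{1.2}$$

The components of $v$ are called *free*, and the feasible set is denoted by $D$. For $\kappa\ge1$ and $\delta\in(0,1]$, let $\mathcal F(\kappa,\delta)$ be the class of problems (1.1)–(1.2), of all dimensions, in which $f$ is twice differentiable and

$$\kappa^{-1}I\preceq f''(x)\preceq I,\qquad\|f''(x)-f''(\tilde x)\|\le\|x-\tilde x\|\quad\forall x,\tilde x,\qquad\|f'(0)\|\le\delta. \tag{1.3}$$

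Unmarked norms are Euclidean norms or the operator norms induced by them.

We first recall some terminology. For $\lambda=(\lambda_G,\lambda_H,\lambda_0)\in\mathbf R^m\times\mathbf R^m\times\mathbf R$, the Lagrangian and the natural residual of the Karush–Kuhn–Tucker (KKT) system are

$$L(x,\lambda)=f(x)-\langle\lambda_G,y\rangle-\langle\lambda_H,z\rangle+\lambda_0\langle y,z\rangle,$$

$$\Phi(x,\lambda)=\Big(\frac{\partial L}{\partial x}(x,\lambda),\ \min\{\lambda_G,y\},\ \min\{\lambda_H,z\},\ \min\{\lambda_0,-\langle y,z\rangle\}\Big),$$

with componentwise minima. For $x\in D$, put $I_G(x)=\{i\mid y_i=0\}$ and $I_H(x)=\{i\mid z_i=0\}$.

A point $x\in D$ is *weakly stationary* if the partial derivative $\partial_if(x)$ vanishes whenever $x_i$ is free or positive. It is *strongly stationary* if, in addition, the derivatives with respect to $y_i$ and $z_i$ are nonnegative for $i\in I_G(x)\cap I_H(x)$. Strong stationarity is equivalent to the existence of $\lambda$ with $\Phi(x,\lambda)=0$ [9, Proposition 1.1]. A *branch* of $D$ is a convex set obtained by fixing one variable of each pair $(y_i,z_i)$ at zero.

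Izmailov and Solodov [9] identify $I_G$ and $I_H$ from $\|\Phi\|$ by the technique of [4], and then apply the Newton method to the resulting equality-constrained problem. They prove local quadratic convergence under two assumptions: linear independence of the gradients of the active components of $G$ and $H$ (MPCC-LICQ), and the second-order sufficient condition (SOSC). They also show that this local phase can be attached to any globally convergent outer phase. Fast local convergence under related assumptions is known for piecewise sequential quadratic programming (SQP) [11], standard SQP [5], a semismooth Newton method [8], and SQP with complementarity constraints retained in the subproblems [12]. In all these results, the neighborhood of fast convergence depends on the individual problem.

The class $\mathcal F(\kappa,\delta)$ is a natural place to look for a uniform statement. MPCC-LICQ holds at every feasible point, with orthonormal gradients. Since $f''\succ0$, SOSC holds at every strongly stationary point with every multiplier [9, section 1]. A weakly stationary point satisfies $\langle f'(x),x\rangle=0$, so that $\|x\|\le\kappa\delta$. Hence, for small $\delta$, the origin is close to all stationary points. Moreover, on a branch with minimizer $u$, the SQP iterates satisfy the usual estimate

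$$\|x^{k+1}-u\|\le\frac\kappa2\|x^k-u\|^2. \tag{1.4}$$

If $\kappa^2\delta\le1$, every branch problem is therefore solved from the origin to accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps.

We call $(x,\lambda)$ an *$\varepsilon$-solution* of the MPCC if

$$(1+|\lambda_0|)\,\|\Phi(x,\lambda)\|\le\varepsilon. \tag{1.5}$$

The point $x$ need not be feasible. For bounded $\lambda_0$, this is the stopping test of [9] up to a constant factor. Section 4 explains why $\lambda_0$ has to be controlled.

A *method* knows $n,m,\kappa,\delta$, and $\varepsilon$. It evaluates $(f,f',f'')$ at adaptively chosen points of $\mathbf R^n$, possibly using randomization, and then returns an answer. Only evaluations are counted. Let $N(\varepsilon,\kappa,\delta)$ be the least number of evaluations with which some method returns an $\varepsilon$-solution, with probability at least $1/2$, for each problem in $\mathcal F(\kappa,\delta)$.

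**THEOREM 1.1.** *Let $\delta\in(0,1]$.*

(a) *If $\kappa>36$, then for all sufficiently small $\varepsilon>0$,*
$$N(\varepsilon,\kappa,\delta)\ge\varepsilon^{-3/2+9/\sqrt\kappa}.$$
*This holds already for problems with $n=O(\log^3(1/\varepsilon))$, where the constant depends on $\kappa$ and $\delta$.*

(b) *There is an absolute constant $C$ such that, for all $\kappa\ge1$ and $\varepsilon\in(0,1]$,*
$$N(\varepsilon,\kappa,\delta)\le2+C\kappa^3\delta^2\,\varepsilon^{-3/2+1/(12\sqrt\kappa)}.$$
*This bound is achieved by a deterministic method that returns a feasible point and $\lambda_0=2$.*

By part (a), no choice of outer phase, identification rule, or Newton step gives even a linear rate uniformly on $\mathcal F(\kappa,\delta)$ when $\kappa>36$, however small $\delta$ is. Part (b) shows that the loss of order $\kappa^{-1/2}$ in the exponent of (a) cannot be avoided.

Let us compare this with known complexity bounds. For unconstrained strongly convex problems with Lipschitzian Hessian, the optimal dependence on the accuracy is $\log\log(1/\varepsilon)$ [1]. We know of no stronger published lower bound for $\mathcal F(\kappa,\delta)$. For nonconvex objectives the optimal order is $\varepsilon^{-3/2}$, both without constraints [2] and with convex constraints [7]. The hard functions in [2] are nonconvex and have a number of variables polynomial in $1/\varepsilon$. Upper bounds of order $\varepsilon^{-3/2}$ extend, for suitable stationarity measures, to nonconvex feasible sets [3]. For complexity bounds for an augmented Lagrangian method under complementarity constraints, see [14]. To our knowledge, part (b) is the first dimension-independent bound for $\mathcal F(\kappa,\delta)$ with an exponent below $3/2$.

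Section 2 proves the lower bound, together with lower bounds for identifying $I_G$ and for approaching a strongly stationary point. Section 3 proves the upper bound by means of a geometric inequality for weakly stationary points. Section 4 discusses the assumptions.

## 2. Lower bounds.

We first construct a nonconvex function whose stationary points in a small box are hard to find. We then use complementarity constraints to make it part of a strongly convex objective.

### 2.1. A function with hidden signs.

The function below reveals a list of sign vectors one at a time. This principle, and the probabilistic argument that accompanies it, are those of the chain constructions in [2, 15]. Here the chain is built recursively and reuses its variables, which keeps both the dimension and the domain small.

Fix nondecreasing $C^\infty$ functions $\chi,\phi:\mathbf R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$;
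- $\phi=0$ on $(-\infty,-6]$, $\phi=1$ on $[4,\infty)$, and $\phi'\ge1/10$ on $[-5,3]$.

Let $J,b$ be positive integers, let $h\in(0,1]$, and put $h_d=2^{(d-J)/3}h$. For $s\in\mathbf R^b$, define

$$\Gamma_1(s)=\prod_{i=1}^b\chi(s_i-1),\qquad\Gamma_2(s)=\prod_{i=1}^b\chi(s_i-2),\qquad W(s)=\frac1b\sum_{i=1}^b\phi(s_i).$$

Split $v\in\mathbf R^{2Jb}$ into blocks $v^{d,1},v^{d,2}\in\mathbf R^b$, $d=1,\dots,J$. The components of $v^{d,1}$ and $v^{d,2}$ are said to have *level* $d$.

A *pair of level $d$* consists of two functions $(P,\pi)$ of the components of levels at most $d$. It is determined by an ordered list of *keys*, which are vectors in $\{-1,1\}^b$, each attached to a block. The pair of level $0$ is $(0,1)$, with the empty list.

For $d\ge1$, take two pairs $(P_1,\pi_1)$ and $(P_2,\pi_2)$ of level $d-1$, in the same variables, and two keys $\sigma^1,\sigma^2$ attached to $v^{d,1},v^{d,2}$. With $s^j_i=\sigma^j_iv^{d,j}_i/h_d$, set

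$$R_j=\big(1-\Gamma_1(s^j)\big)\big(P_j+h_d^3\pi_jW(s^j)\big)+\Gamma_1(s^j)\,h_d^3\big(d-1+W(s^j)\big),\quad j=1,2, \tag{2.1}$$

$$P=R_1+\Gamma_2(s^1)R_2,\qquad\pi=\Gamma_2(s^1)\Gamma_2(s^2). \tag{2.2}$$

The new list consists of the keys of $(P_1,\pi_1)$, then $\sigma^1$, then the keys of $(P_2,\pi_2)$, and finally $\sigma^2$. Its length is $T_d=2^{d+1}-2$. Since $h_d^3=2h_{d-1}^3$, induction gives

$$0\le P_j\le(d-1)h_d^3,\qquad0\le R_j\le dh_d^3,\qquad0\le P\le2dh_d^3. \tag{2.3}$$

We say that $v$ *matches* a key $\sigma$ attached to $v^{d,j}$ if $\sigma_iv^{d,j}_i>0$ for all $i$.

**LEMMA 2.1.** *There is an absolute constant $C_0\ge1$ such that every pair $(P,\pi)$ of level $J$ has the following properties.*

(i) *$\|P^{(j)}(v)\|\le C_0J^4b^3h^{3-j}$ for all $v$ and $j=1,2,3$.*

(ii) *If a component $v_i$ has level $d$ and $|v_i|>4h_d$, then $v_i\,\partial_iP(v)\le0$.*

(iii) *Suppose that $|v_i|\le5h_d$ for every $d$ and every component of level $d$. If $\pi(v)<1$, then $\|P'(v)\|_1\ge h_1^2/(10b)$.*

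(iv) *For $t=1,\dots,T_J$, there is a smooth function $P^{[t]}$, determined by the first $t$ keys, with the following property. If $v$ matches none of the keys numbered $t,\dots,T_J$, then $\pi=0$ and $P=P^{[t]}$ near $v$.*

*Proof.* (i) In this part, $C$ denotes absolute constants. For a pair of level $d$, write

$$P=\omega_1P_1+\omega_2P_2+h_d^3Z,\qquad\omega_1=1-\Gamma_1(s^1),\quad\omega_2=\Gamma_2(s^1)\big(1-\Gamma_1(s^2)\big). \tag{2.4}$$

Here $Z$ is a polynomial of bounded degree, with coefficients $O(d)$, in the functions $\Gamma_1(s^l)$, $\Gamma_2(s^l)$, $W(s^l)$, and $\pi_l$, $l=1,2$. Each of these functions takes values in $[0,1]$, and its $j$th derivative has norm at most $C(b/h_d)^j$ for $j\le3$.

If $\min_is^1_i\ge2$, then $\omega_1$ vanishes together with all its derivatives. Otherwise the same is true of $\omega_2$. Thus at most one of $P_1,P_2$ contributes to the derivatives of $P$ at any point. Let $M_j(d)$ be the supremum of $\|P^{(j)}(v)\|$ over all $v$ and all pairs of level $d$. The Leibniz rule gives

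$$M_j(d)\le M_j(d-1)+C\sum_{i=0}^{j-1}(b/h_d)^{j-i}M_i(d-1)+Cd\,b^jh_d^{3-j}.$$

We have $M_j(0)=0$ and $M_0(d)\le2dh_d^3$, and $h_d$ increases with $d$. Summing over the levels, successively for $j=1,2,3$, yields $M_j(d)\le Cd^{j+1}b^jh_d^{3-j}$.

(ii) We prove this by induction on the level of the pair, together with the equality $\partial_i\pi(v)=0$.

Suppose that $v_i$ belongs to one of the two top blocks, and let $s$ be the corresponding component of $s^1$ or $s^2$. Since $|s|>4$, all the functions $\Gamma_1(s^l),\Gamma_2(s^l)$ have zero derivative with respect to $v_i$. Hence $\partial_i\pi=0$, and $v_i\partial_iP$ is a nonnegative multiple of $s\phi'(s)\le0$.

If $v_i$ has a lower level, then $\pi$ does not depend on it, and $\partial_i\pi_1=\partial_i\pi_2=0$ by induction. Therefore $\partial_iP=\omega_1\partial_iP_1+\omega_2\partial_iP_2$, and the assertion follows.

(iii) Put $g=h_1^2/(10b)$ and fix $v$ in the stated box. We show by induction that for each pair there is a direction with components $\pm1$ along which the derivatives at $v$, denoted by dots, satisfy

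$$\dot\pi\ge0,\qquad\dot P\ge0,\qquad\dot P\ge g\ \text{ if }\pi(v)<1. \tag{2.5}$$

This is trivial at level $0$. At level $d$, let $j=1$ if $\min_is_i^1\le2$, and $j=2$ otherwise. Use the directions $\sigma^1,\sigma^2$ in the top blocks, and the direction provided for $(P_j,\pi_j)$ in the other blocks. Then $\dot\pi\ge0$. Omitting the argument $s^j$, we have

$$\begin{aligned}\dot R_j={}&\dot\Gamma_1\big[(d-1)h_d^3-P_j+h_d^3(1-\pi_j)W\big]\\&+(1-\Gamma_1)\big[\dot P_j+h_d^3\dot\pi_jW+h_d^3\pi_j\dot W\big]+\Gamma_1h_d^3\dot W.\end{aligned}$$

All three terms are nonnegative, by (2.3) and (2.5). If $\Gamma_2(s^j)<1$, then some component of $s^j$ lies in $[-5,3]$, and so $h_d^3\dot W\ge g$. The second bracket is then at least $g$, because either $\pi_j=1$ or $\dot P_j\ge g$. Consequently,

$$\dot R_j\ge0,\qquad\dot R_j\ge g\ \text{ if }\Gamma_2(s^j)<1. \tag{2.6}$$

If $j=1$, then $\Gamma_2(s^1)$ and its derivative vanish, and $\dot P=\dot R_1\ge g$.

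If $j=2$, then $\Gamma_1(s^1)=1$ near $v$, so (2.6) holds for $R_1$ as well. Moreover, $\dot P\ge\dot R_1+\Gamma_2(s^1)\dot R_2\ge0$. If $\pi(v)<1$, then either $\Gamma_2(s^1)<1$, or $\Gamma_2(s^1)=1$ and $\Gamma_2(s^2)<1$. In both cases $\dot P\ge g$. This proves (2.5), and hence (iii).

(iv) For a pair of level $d$, put $T'=T_{d-1}$ and define

$$P^{[t]}=\begin{cases}P_1^{[t]},&t\le T',\\R_1,&t=T'+1,\\R_1+\Gamma_2(s^1)P_2^{[t-T'-1]},&T'+1<t<T_d,\\P,&t=T_d.\end{cases}$$

If $v$ does not match $\sigma^j$, then $\Gamma_1(s^j)=\Gamma_2(s^j)=0$ near $v$. Under the hypothesis, this always applies to $\sigma^2$, so $\pi=0$ near $v$. In the first two cases it also applies to $\sigma^1$, so $P=R_1$ near $v$.

In the first case, induction gives $\pi_1=0$ and $R_1=P_1^{[t]}$ near $v$. In the third case, it gives $\pi_2=0$ and $R_2=P_2^{[t-T'-1]}$ near $v$. The fourth case is trivial. $\square$

### 2.2. Convexification by complementarity.

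Assume that $\kappa>17+12\sqrt2\approx33.97$, or equivalently that

$$\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\in(1,\sqrt2).$$

Given $A>0$ and an integer $K\ge1$, put $A_0=A$ and $A_k=\rho^k2^{1-k}A$ for $k\ge1$. For $(w_0,y,z)\in\mathbf R\times\mathbf R^K\times\mathbf R^K$, write $w_k=y_k-z_k$ and $p_k=y_k+z_k$ for $k=1,\dots,K$, and set $w_{K+1}=0$. Define

$$e_1=w_1-\rho w_0,\qquad e_{k+1}=w_{k+1}-\rho p_k+A_{k+1},\quad k=1,\dots,K,$$

$$Q(w_0,y,z)=\frac12\sum_{k=1}^{K+1}e_k^2-(\rho^2-1)\langle y,z\rangle. \tag{2.7}$$

At complementary points, $p_k=|w_k|$. The equations $e_1=\dots=e_K=0$ then fold the interval $|w_0|\le A$ repeatedly onto shorter intervals. Along this curve $0\le Q\le A_{K+1}^2/2$, so $Q$ is nearly constant. The same folding appears in Nesterov's nonsmooth Chebyshev–Rosenbrock function [6] and in the sawtooth approximation of the square [16].

The last term of (2.7) vanishes on the feasible set but changes the Hessian, as the multiplier $\lambda_0$ does in [9, (1.10)]. Here it makes $Q$ strongly convex, with constants independent of $K$. Indeed, let

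$$B(w,p)=(w-\rho p)^2+\frac{\rho^2-1}2(w^2-p^2)=\frac{\rho^2+1}2(w^2+p^2)-2\rho wp.$$

Since $4y_kz_k=p_k^2-w_k^2$, the quadratic form of $Q''$ is

$$\frac{\rho^2-1}2w_0^2+B(w_1,w_0)+\sum_{k=1}^KB(w_{k+1},p_k).$$

The eigenvalues of $B$ are $(\rho\pm1)^2/2$. Hence this form lies between the two quantities

$$\rho(\rho\pm1)\,w_0^2+(\rho\pm1)^2\big(\|y\|^2+\|z\|^2\big). \tag{2.8}$$

The next lemma shows that approximate stationarity of $Q$ plus a function of $w_0$ forces the derivative of that function, denoted by $e_0$, to be small. Complementarity of $y$ and $z$ is not assumed.

**LEMMA 2.2.** *Let $\tau\ge0$, $0\le\eta\le(\rho-1)A_{K+1}$, $y\ge0$, $z\ge0$, and $w_0,e_0\in\mathbf R$. Suppose that $w_0e_0\ge0$ if $|w_0|>A$. Suppose also that $|e_0-\rho e_1|\le\eta$ and that, for $k=1,\dots,K$,*

$$\begin{aligned}e_k-\rho e_{k+1}+\tau z_k&\ge-\eta,&&\text{with the left side at most }\eta\text{ if }y_k>0,\\-e_k-\rho e_{k+1}+\tau y_k&\ge-\eta,&&\text{with the left side at most }\eta\text{ if }z_k>0.\end{aligned} \tag{2.9}$$

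*Then, with $E=2\rho^{K+1}A_{K+1}$,*

$$|e_k|\le E,\quad k=0,\dots,K+1,\qquad|w_0|\le A+\frac E{\rho-1}.$$

*Proof.* For $k=1,\dots,K$, conditions (2.9) imply

$$\begin{aligned}|e_k|&\le-\rho e_{k+1}+\eta&&\text{if }y_k=z_k=0,\\|\operatorname{sign}(w_k)e_k-\rho e_{k+1}|&\le\eta&&\text{if exactly one of }y_k,z_k\text{ is positive},\\|e_k|&\le\rho e_{k+1}+\eta&&\text{if both are positive}.\end{aligned} \tag{2.10}$$

Together with the hypothesis on $e_0$, this gives

$$|e_k|\le\rho|e_{k+1}|+\eta,\qquad k=0,\dots,K. \tag{2.11}$$

Put $a=A_{K+1}$. We claim that $|e_{K+1}|\le a$. Certainly $e_{K+1}=a-\rho p_K\le a$. Suppose that $e_{K+1}<-a$. Then the relations

$$p_k>A_k,\qquad e_{k+1}\le-a \tag{2.12}$$

hold for $k=K$. Whenever (2.12) holds, we have $\rho e_{k+1}+\eta\le-a<0$. Only the second case of (2.10) is then possible, and

$$|w_k|>A_k,\qquad\operatorname{sign}(w_k)e_k\le-a. \tag{2.13}$$

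Let $k\ge2$. If $w_k<0$, then $e_k\le w_k+A_k<0$, contrary to (2.13). Hence $w_k>A_k$ and $e_k\le-a$, and therefore

$$\rho p_{k-1}=w_k+A_k-e_k>2A_k=\rho A_{k-1}.$$

Thus (2.12) passes from $k$ to $k-1$, and we arrive at (2.13) for $k=1$. Since $\rho w_0=w_1-e_1$, the number $w_0$ has the sign of $w_1$, and $|w_0|>A$. But then $\operatorname{sign}(w_0)e_0\le-\rho a+\eta<0$, which contradicts the hypothesis. The claim is proved.

By (2.11),
$$|e_k|+\frac\eta{\rho-1}\le\rho^{K+1-k}\Big(a+\frac\eta{\rho-1}\Big)\le E.$$

Finally, the definitions of $e_1,\dots,e_{K+1}$ and the inequalities $p_k\ge|w_k|$ give

$$|w_{k+1}|-A_{k+1}\ge\rho(|w_k|-A_k)-E,\qquad k=0,\dots,K.$$

If $|w_0|-A>E/(\rho-1)$, then $|w_k|-A_k>E/(\rho-1)$ for all $k$. This is impossible because $w_{K+1}=0$. $\square$

### 2.3. The hard problems.

Put

$$\gamma=\frac{\ln\rho}{\ln(2/\rho)}\in(0,1),\qquad\alpha_*(\kappa)=\frac32(1-\gamma).$$

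Fix $\delta\in(0,1]$ and $\alpha\in(0,\alpha_*(\kappa))$. In this subsection $J\to\infty$, and the constants in $O(\cdot)$ depend only on $\kappa,\delta,\alpha$. Set

$$b=3J,\qquad h=\frac\delta{50\sqrt b},\qquad M=C_0J^4b^3,\qquad\varepsilon=2^{-J/\alpha},\qquad\eta=18\varepsilon.$$

To each component $v_i$ of level $d$, attach a copy $Q_i(v_i,y^i,z^i)$ of (2.7). In this copy take $A=4h_d$, and let $K$ be the largest integer with $(\rho-1)A_{K+1}\ge\eta$. Since $h_1/\varepsilon\to\infty$, we have $K\ge1$ for large $J$.

This choice gives $A_{K+1}=O(\varepsilon)$ and $(2/\rho)^K=O(1/\varepsilon)$. Hence $K=O(J)$, and the number $E$ in Lemma 2.2 is $O(\varepsilon^{1-\gamma})$, uniformly over the copies. Now $(1-\gamma)/\alpha>2/3$, while $h_1^2\ge2^{-2J/3}h^2$. Therefore

$$J^qE/h_1^2\to0\quad\text{for every fixed }q, \tag{2.14}$$

again uniformly over the copies.

Introduce one more complementary pair $(y_*,z_*)$, whose purpose is to bound $\lambda_0$ from below. For a pair $(P,\pi)$ of level $J$, define

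$$f(x)=\frac1{(\rho+1)^2}\Big(-\frac{P(v)}M+\sum_iQ_i(v_i,y^i,z^i)\Big)+\frac12\Big(y_*-\frac\delta2\Big)^2+\frac12\Big(z_*-\frac\delta2\Big)^2. \tag{2.15}$$

The vector $y$ in (1.2) consists of $y_*$ and all the $y^i$, and similarly for $z$. Thus $n=O(J^3)$. Only the term $P$ depends on the keys.

**LEMMA 2.3.** *For all sufficiently large $J$ and every choice of keys, the problem defined by (2.15) belongs to $\mathcal F(\kappa,\delta)$. Let $\sigma$ be its last key. Every $\varepsilon$-solution satisfies*

$$\sigma_iv_i^{J,2}>2h,\qquad i=1,\dots,b. \tag{2.16}$$

*At a strongly stationary point, for every component $v_i$ of level $J$, one has $y_1^i>0$ if and only if $v_i>0$.*

*Proof.* By Lemma 2.1(i), $\|P'''\|/M\le1$, and $\|P''\|/M\le h\le\rho-1$ for large $J$. Together with (2.8) and the identity $(\rho-1)^2/(\rho+1)^2=1/\kappa$, this proves the first two conditions in (1.3).

At the origin, the derivative of (2.7) with respect to $w_0$ is zero. Its derivatives with respect to $y_k$ and $z_k$ have absolute value at most $2A_k$. Thus $\|Q'(0)\|^2\le8\sum_{k\ge1}A_k^2\le32A^2$. Since $\sum_dh_d^2\le3h^2$, we obtain

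$$\|f'(0)\|\le\frac14\Big(h^2+\sqrt{3072\,b}\,h\Big)+\frac\delta{\sqrt2}\le\delta.$$

So the problem belongs to $\mathcal F(\kappa,\delta)$.

Let $(x,\lambda)$ be an $\varepsilon$-solution, and put $r=\|\Phi(x,\lambda)\|$. Subtract $\min\{\lambda_G,y\}$ from both $y$ and $\lambda_G$, and subtract $\min\{\lambda_H,z\}$ from both $z$ and $\lambda_H$. Denote the result by $(\tilde x,\tilde\lambda)$; the vector $v$ and the number $\lambda_0$ are unchanged. The vectors $\tilde y,\tilde\lambda_G$ are nonnegative and complementary, and so are $\tilde z,\tilde\lambda_H$. Also $\|\tilde x-x\|\le r$ and $\|\tilde\lambda-\lambda\|\le r$, whence

$$\Big\|\frac{\partial L}{\partial x}(\tilde x,\tilde\lambda)\Big\|\le(3+|\lambda_0|)r\le3\varepsilon. \tag{2.17}$$

For $\psi(x)=f(x)+\lambda_0\langle y,z\rangle$, it follows that

$$\partial_i\psi(\tilde x)\ge-3\varepsilon\ \text{ for all }i,\qquad\partial_i\psi(\tilde x)\le3\varepsilon\ \text{ if }\tilde x_i\text{ is free or positive}. \tag{2.18}$$

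The last component of $\Phi$ gives $\lambda_0\ge-\varepsilon$ and $\langle y,z\rangle\le\varepsilon$. Taking the inner product of the vector in (2.17) with $\tilde x$, and using (1.3), we get

$$(\kappa^{-1}-\varepsilon)\|\tilde x\|^2\le(\delta+3\varepsilon)\|\tilde x\|.$$

Hence $\|\tilde x\|=O(1)$, and

$$0\le\tilde y_*\tilde z_*\le\langle\tilde y,\tilde z\rangle=O(\varepsilon). \tag{2.19}$$

We next show that $\lambda_0>1/2$. The derivative of $\psi$ with respect to $y_*$ is $y_*-\delta/2+\lambda_0z_*$, and symmetrically for $z_*$. The upper bounds in (2.18) give $\tilde y_*,\tilde z_*\le\delta/2+O(\varepsilon)$. If $\lambda_0\le1/2$, the lower bounds then give $\tilde y_*,\tilde z_*\ge\delta/4-O(\varepsilon)$. This contradicts (2.19) for large $J$.

It follows that $\tau=(\rho+1)^2\lambda_0-(\rho^2-1)$ is positive. Multiply (2.18) by $(\rho+1)^2<6$. For the copy $Q_i$, this yields the inequalities of Lemma 2.2 at $\tilde x$, with

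$$w_0=v_i,\qquad e_0=-\partial_iP(v)/M.$$

The sign hypothesis of that lemma is Lemma 2.1(ii). By Lemma 2.2 and (2.14), for large $J$ every component of level $d$ satisfies $|v_i|\le5h_d$. With the maximum taken over the copies, we also have

$$\|P'(v)\|_1\le2JbM\max E<\frac{h_1^2}{10b}.$$

Lemma 2.1(iii) gives $\pi(v)=1$. By (2.2), this implies (2.16), and also $|v_i|>2h$ for all components of level $J$.

At a strongly stationary point we can take $r=0$, so that $\tilde x=x$. For a component of level $J$, we have $y_1^i-z_1^i=\rho v_i+e_1$ with $|e_1|\le E<h$. This difference therefore has the sign of $v_i$, and complementarity gives the last assertion. $\square$

**THEOREM 2.4.** *Let $\kappa>17+12\sqrt2$, $\delta\in(0,1]$, and $0<\alpha<\alpha_*(\kappa)$. For every sufficiently large $J$, there is a probability distribution on finitely many problems in $\mathcal F(\kappa,\delta)$, with common dimensions $m$ and $n=O(J^3)$, with the following property. Any method making at most $2^J$ evaluations succeeds with probability at most $2/J$ in each of these tasks:*

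(a) *returning a $2^{-J/\alpha}$-solution;*

(b) *returning the set $I_G(\bar x)$ for some strongly stationary point $\bar x$;*

(c) *returning a point within distance $\delta/50$ of some strongly stationary point.*

*This remains true if each evaluation returns the derivatives of $f$ of all orders.*

*Proof.* Choose the keys in (2.15) independently and uniformly. By conditioning on the method's random choices, we may assume that it is deterministic. We may also assume that it makes exactly $N=2^J<T_J$ evaluations, and that it is defined for every sequence of responses.

Consider an auxiliary run in which the $t$th evaluation is answered with $P$ replaced by $P^{[t]}$. In this run, the $t$th evaluation point depends only on the first $t-1$ keys. It therefore matches any given key numbered $t$ or higher with probability at most $2^{-b}$. The probability that any such match occurs during the run is at most

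$$NT_J2^{-b}\le2^{1-J}.$$

If no such match occurs, Lemma 2.1(iv) and induction on $t$ show that the auxiliary and actual runs coincide.

The answer in the auxiliary run is independent of the last key $\sigma$. By Lemma 2.3, a correct answer to (a) or (b) determines $\sigma$. In either task, that answer is therefore correct with probability at most $2^{-b}$.

For (c), let $v$ be the free part of the answer in the auxiliary run. Conditionally on this answer, the events $\sigma_iv_i^{J,2}\le0$ are independent, and each has probability at least $1/2$. By comparison with the binomial distribution and Chebyshev's inequality, at least $b/4$ of them occur with probability at least $1-4/b$. In that case (2.16) shows that the distance to every strongly stationary point exceeds $2h\sqrt{b/4}=\delta/50$.

Each success probability is thus at most $2^{1-J}+4/(3J)$, which is at most $2/J$ for large $J$. $\square$

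*Proof of Theorem 1.1(a).* For $\kappa>36$,

$$\ln\rho=2\operatorname{artanh}(\kappa^{-1/2})\le\frac{2\kappa^{-1/2}}{1-1/\kappa}<\frac{72}{35\sqrt\kappa}.$$

Since $2/\rho>\sqrt2$, it follows that $3\gamma/2\le3\ln\rho/\ln2<9/\sqrt\kappa$. Choose $\alpha$ strictly between $3/2-9/\sqrt\kappa$ and $\alpha_*(\kappa)$.

Given a small $\varepsilon>0$, take $J=\lfloor\alpha\log_2(1/\varepsilon)\rfloor$. Then $\varepsilon\le2^{-J/\alpha}$, and Theorem 2.4(a) gives

$$N(\varepsilon,\kappa,\delta)>2^J\ge\tfrac12\varepsilon^{-\alpha}\ge\varepsilon^{-3/2+9/\sqrt\kappa}.\qquad\square$$

## 3. An algorithm with exponent below 3/2.

The folded curve in section 2.2 becomes longer by a fixed factor at each scale, and this causes the loss in the exponent of the lower bound. We now show that such a loss is unavoidable, because a finely spaced sequence of weakly stationary points cannot follow a straight line.

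For arbitrary points, the Cauchy–Schwarz inequality gives the estimate below with the factor $N$. The improvement comes from a small gain repeated over dyadic scales, an idea familiar from the theory of snowflake metrics [13]. Here the gain is supplied by complementarity between a weakly stationary point and its gradient.

**LEMMA 3.1.** *Let $\kappa^{-1}I\preceq f''\preceq I$, and put $\beta=1/(3\sqrt\kappa)$. If $N\ge1$ and $u^0,\dots,u^N$ are weakly stationary points of (1.1)–(1.2), then*

$$\|u^N-u^0\|^2\le8\kappa N^{1-\beta}\sum_{t=0}^{N-1}\|u^{t+1}-u^t\|^2. \tag{3.1}$$

*Proof.* Set $u^t=u^0$ for $t<0$ and $u^t=u^N$ for $t>N$, and put $g^t=f'(u^t)$. For an integer $l\ge1$, define

$$U_l=\sum_t\|u^{t+l}-u^t\|^2,\qquad V_l=\sum_t\|g^{t+l}-g^t\|^2,\qquad S_l=\sum_t\langle g^{t+l}-g^t,u^{t+l}-u^t\rangle.$$

The sums are over all integers and have finitely many nonzero terms. Each gradient difference is the corresponding difference of points multiplied by a symmetric matrix with spectrum in $[1/\kappa,1]$. Hence $S_l\ge U_l/\kappa$ and $S_l\ge V_l$, and we have

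$$S_l\ge\kappa^{-1/2}\sqrt{U_lV_l},\qquad\kappa^{-2}U_l\le V_l\le U_l. \tag{3.2}$$

For fixed $l$, write $\Delta u^t=u^{t+l}-2u^t+u^{t-l}$, and similarly for $g$. The parallelogram identity and summation by parts give

$$\sum_t\|\Delta u^t\|^2=4U_l-U_{2l},\qquad\sum_t\|\Delta g^t\|^2=4V_l-V_{2l},\qquad S_l=-\sum_t\langle u^t,\Delta g^t\rangle.$$

Let $\mathcal B$ be the set of $(t,i)$ with $u_i^t\Delta g_i^t\ne0$. For such a pair, the $i$th component is not free, since otherwise $g_i^s=0$ for all $s$. Thus $u_i^t>0$ and $g_i^t=0$. It follows that $g_i^s\ne0$, and hence $u_i^s=0$, for some $s\in\{t-l,t+l\}$. At such an $s$, nonnegativity gives

$$(\Delta u_i^s)^2=(u_i^{s-l}+u_i^{s+l})^2\ge(u_i^{s-l})^2+(u_i^{s+l})^2.$$

Consequently $\sum_{(t,i)\in\mathcal B}(u_i^t)^2\le\sum_t\|\Delta u^t\|^2$. Applying the Cauchy–Schwarz inequality first to the sum for $S_l$, and then in $\mathbf R^2$, we obtain

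$$S_l\le\sqrt{(4U_l-U_{2l})(4V_l-V_{2l})}\le4\sqrt{U_lV_l}-\sqrt{U_{2l}V_{2l}}.$$

Together with (3.2), this yields

$$\sqrt{U_{2l}V_{2l}}\le(4-\kappa^{-1/2})\sqrt{U_lV_l}\le2^{2-\beta}\sqrt{U_lV_l},$$

where the last step uses $4\ln2<3$. Iterating and using (3.2) again, we get $U_l\le\kappa\,l^{2-\beta}U_1$ whenever $l$ is a power of two.

Choose such an $l$ with $2N\le l<4N$. At least $l/2$ terms of $U_l$ equal $\|u^N-u^0\|^2$. Hence $\|u^N-u^0\|^2\le2\kappa\,l^{1-\beta}U_1$, which implies (3.1). $\square$

The algorithm takes projected gradient steps on a Taylor model, and renews the model only after the iterates have moved far enough. Both ingredients are standard; for projected gradient steps on complementarity sets, see, e.g., [10]. No quadratic programs are solved. A Euclidean projection $\Pi$ onto $D$ leaves the free components unchanged. In each pair, it replaces the larger component by its positive part and the other by zero, with ties broken arbitrarily.

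**ALGORITHM 3.1.**

**Preliminary step.** Given $\varepsilon\in(0,1]$, put $\eta=\varepsilon/7$, $x^0=0$, and $k=0$.

**Evaluation step.** Put $\hat x=x^k$, and evaluate $f'(\hat x)$ and $f''(\hat x)$.

**Projection step.** Compute

$$g^k=f'(\hat x)+f''(\hat x)(x^k-\hat x),\qquad x^{k+1}=\Pi(x^k-g^k/2),\qquad d^k=x^{k+1}-x^k.$$

If $\|d^k\|\le\eta$, put $\mu=(\mu_v,\mu_y,\mu_z)=g^k+2d^k$, and stop with the point $x^{k+1}$ and the multiplier

$$\lambda=(\mu_y+2z^{k+1},\ \mu_z+2y^{k+1},\ 2). \tag{3.3}$$

Otherwise increase $k$ by one. If $\|x^k-\hat x\|^2>\eta/2$, go to the **Evaluation step**. If not, repeat the **Projection step**.

**LEMMA 3.2.** *Assume (1.3). Let $x^k\in D$ and $g^k\in\mathbf R^n$ be arbitrary, and put $\theta=\|g^k-f'(x^k)\|$. Define $x^{k+1}$, $d^k$, $\mu$, and $\lambda$ by the formulas above. Then*

$$f(x^{k+1})\le f(x^k)-\tfrac12\|d^k\|^2+\theta\|d^k\|,\qquad\|\Phi(x^{k+1},\lambda)\|\le\theta+2\|d^k\|. \tag{3.4}$$

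*Moreover, there is a weakly stationary point $u^{k+1}$ with*

$$\|x^{k+1}-u^{k+1}\|\le\kappa(\theta+2\|d^k\|). \tag{3.5}$$

*Proof.* Put $\xi=x^k-g^k/2$. The inequality $\|x^{k+1}-\xi\|\le\|x^k-\xi\|$ means that $\langle g^k,d^k\rangle\le-\|d^k\|^2$. Since $f''\preceq I$, the first estimate in (3.4) follows.

We have $\mu=2(x^{k+1}-\xi)$. By the formula for $\Pi$, the vector $\mu$ vanishes in the free and positive components of $x^{k+1}$. The same formula shows that $\lambda_G$ and $\lambda_H$ in (3.3) are nonnegative and complementary to $y^{k+1}$ and $z^{k+1}$, respectively. Therefore

$$\|\Phi(x^{k+1},\lambda)\|=\|f'(x^{k+1})-\mu\|\le\theta+\|f'(x^{k+1})-f'(x^k)-2d^k\|\le\theta+2\|d^k\|.$$

Let $D'$ be the set of points of $D$ that vanish in every nonfree component in which $x^{k+1}$ vanishes. This set is convex, and the minimizer $u^{k+1}$ of $f$ on it is weakly stationary. The vector $\mu$ is orthogonal to $D'$. Strong convexity and optimality of $u^{k+1}$ give

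$$\kappa^{-1}\|x^{k+1}-u^{k+1}\|^2\le\langle f'(x^{k+1})-\mu,\ x^{k+1}-u^{k+1}\rangle,$$

which proves (3.5). $\square$

*Proof of Theorem 1.1(b).* In every projection step of Algorithm 3.1,
$$\theta\le\tfrac12\|x^k-\hat x\|^2\le\eta/4.$$
Call a step *nonfinal* if $\|d^k\|>\eta$. By (3.4), such a step reduces $f$ by at least $\|d^k\|^2/4$. Since $f(0)-\inf f\le\kappa\delta^2/2$,

$$\sum_{\text{nonfinal }k}\|d^k\|^2\le2\kappa\delta^2. \tag{3.6}$$

Hence the algorithm stops. Its answer is an $\varepsilon$-solution, because (3.4) gives $(1+\lambda_0)\|\Phi\|\le27\eta/4<\varepsilon$.

Let $x^k$ and $x^l$, with $1\le k<l$, be consecutive evaluation points. Put

$$N=l-k,\qquad\mathcal E=\sum_{t=k-1}^{l-1}\|d^t\|^2.$$

All steps in this sum are nonfinal, so $N\le\mathcal E/\eta^2$. By (3.5), there are weakly stationary points $u^k,\dots,u^l$ with $\|x^t-u^t\|\le3\kappa\|d^{t-1}\|$. The triangle inequality gives

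$$\Big(\sum_{t=k}^{l-1}\|u^{t+1}-u^t\|^2\Big)^{1/2}\le7\kappa\sqrt{\mathcal E}.$$

By Lemma 3.1,

$$\sqrt{\eta/2}<\|x^l-x^k\|\le6\kappa\sqrt{\mathcal E}+\|u^l-u^k\|\le26\kappa^{3/2}N^{(1-\beta)/2}\sqrt{\mathcal E}.$$

Substituting the bound on $N$, we obtain

$$\mathcal E^{2-\beta}\ge\frac{\eta^{3-2\beta}}{1352\,\kappa^3}.$$

Now $(3-2\beta)/(2-\beta)\le3/2-\beta/4$, $1/(2-\beta)\le3/5$, and $\eta<1$. It follows that

$$\mathcal E\ge\frac{\eta^{3/2-\beta/4}}{80\,\kappa^2}.$$

Each nonfinal step occurs in at most two of these sums $\mathcal E$. By (3.6), the number of evaluations is at most

$$2+320\,\kappa^3\delta^2\,\eta^{-3/2+\beta/4}.$$

Since $\eta=\varepsilon/7$ and $\beta/4=1/(12\sqrt\kappa)$, the proof is complete. $\square$

## 4. Discussion of the assumptions.

Some control of $\lambda_0$ in (1.5) is necessary for the test to be meaningful. Let $\bar x=(\bar v,0,0)$ minimize $f$ on the subspace $y=z=0$, and take

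$$v=\bar v,\qquad y=-\frac1{\lambda_0}\frac{\partial f}{\partial z}(\bar x),\qquad z=-\frac1{\lambda_0}\frac{\partial f}{\partial y}(\bar x),\qquad\lambda_G=\lambda_H=0.$$

Then $x\to\bar x$ and $\Phi(x,\lambda)\to0$ as $\lambda_0\to\infty$, whether or not $\bar x$ is strongly stationary. Instead of weighting the residual, one may require $\|\Phi\|\le\varepsilon$ and $|\lambda_0|\le\Lambda$ for a fixed $\Lambda\ge2$. Both parts of Theorem 1.1 then hold up to constant factors. Parts (b) and (c) of Theorem 2.4 involve no residual at all.

The local theory of [9] requires a good dual starting point as well as a good primal one. Such a point is available throughout $\mathcal F(\kappa,\delta)$. Apply Lemma 3.2 at a global solution $\bar x$, with the exact gradient. The step must be zero, so $\bar x$ has a multiplier with $\bar\lambda_0=2$ and

$$\|(\bar\lambda_G,\bar\lambda_H)\|\le\|f'(\bar x)\|+2\|\bar x\|\le4\kappa\delta.$$

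Thus the pair $x^0=0$, $\lambda^0=(0,0,2)$ lies within $5\kappa\delta$ of a primal-dual solution satisfying MPCC-LICQ and SOSC. The lower bounds hold for every fixed $\delta\in(0,1]$. They do not contradict [9], where the required closeness depends on the problem. For $\kappa>36$, they show that no method has a neighborhood and a rate constant of quadratic convergence depending only on $\kappa$ and the Lipschitz constant of the Hessian.

The number of complementarity constraints must grow in the lower bound. If $\kappa^2\delta\le1$, one can solve all $2^m$ branch problems to accuracy $O(\varepsilon^2)$ in the objective by (1.4). One projection step from the best point, with the exact gradient, then gives an $O(\varepsilon)$-solution by (3.4). The total cost is $O(2^m\log\log(1/\varepsilon))$ evaluations. A polynomial lower bound therefore requires $m=\Omega(\log(1/\varepsilon))$, and our construction uses $O(\log^3(1/\varepsilon))$.

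Two questions remain open. We have determined the order of the correction to the exponent $3/2$ as $\kappa\to\infty$, but not its coefficient. Also, our construction requires $\kappa>17+12\sqrt2$, and we prove no polynomial lower bound for smaller condition numbers.
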